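\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Pricing Schemes for Time-Sensitive Buyers:\\ NP-Hardness and a Near-Linear Time Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How hard is it to decide what discount a wait should earn? We study the model of Liu, Shan and Wang, in which a seller of identical items posts a price that falls with the time a buyer spends, and each buyer has a private value and a private cost per unit time. Their main theorem states that an optimal scheme for $n$ types can be found in $O(n^4\log n)$ time. We show that their algorithm is not always optimal and that, for inputs written in binary, the problem is NP-hard. This holds even when all types are equally likely and the value strictly increases with the cost of time, which answers an open question of van Lent, Golak and Grigoriev. We then give a deterministic algorithm that earns a $1-\epsilon$ fraction of the optimal revenue for every distribution on $n$ types, using $O(n\epsilon^{-3}\log^3(n/\epsilon))$ arithmetic operations. The previous approximation scheme has a bound larger by a factor of $n^2$ and covers only the special case above.
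\end{abstract}

\section{Introduction}
Many discounts are paid for in time. A shopper can collect vouchers or pay the list price, and the user of an application can sit through a delay or pay to skip it. The seller gains nothing from the time itself. She asks for it because it separates the customers who are in a hurry from those who are not.

Liu, Shan and Wang~\cite{LSW} proposed a clean model of this practice. The seller announces the price $p(t)$ charged to a buyer who spends time $t$. A buyer with value $v$ and CPUT (cost per unit time) $\theta$ minimizes $p(t)+\theta t$, and buys if the minimum is at most $v$. The seller knows the distribution of $(\theta,v)$ and maximizes her expected revenue. Theorem~1 of~\cite{LSW} states that a dynamic program finds an optimal scheme for $n$ types in $O(n^4\log n)$ time.\footnote{We refer throughout to the arXiv version of~\cite{LSW}.}

It turns out that this theorem has to be corrected before it can be improved: unless $\mathrm{P}=\mathrm{NP}$, it fails for every polynomial time bound. Our contributions are as follows.
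\begin{itemize}
\item We prove that finding an optimal scheme is NP-hard for inputs written in binary (Theorem~\ref{thm:hard}). This holds even for uniform distributions in which the value strictly increases with the CPUT. Independently of any complexity assumption, the algorithm of~\cite{LSW} misses the optimum on three types (Example~\ref{ex:three}).

\item For every distribution on $n$ types, we find a scheme that earns a $1-\epsilon$ fraction of the optimal revenue with $O(n\epsilon^{-3}\log^3(n/\epsilon))$ operations (Theorem~\ref{thm:fptas}). The bound does not depend on the ranges of the values, CPUTs or probabilities. The main new tool is that restricting all positive waiting times to powers of $\gamma$ loses at most a factor $\gamma$ of the revenue (Lemma~\ref{lem:geo}).

\item For positive CPUTs, we optimize exactly in $O(n^3\log n)$ operations over a family that contains the schemes searched in~\cite{LSW} (Theorem~\ref{thm:list}). We also extend the approximation scheme to continuous distributions on a box bounded away from zero, given the probabilities of the cells of a grid (Theorem~\ref{thm:cont}).
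\end{itemize}

\subsection{Related Works}
Apart from~\cite{LSW}, the closest work is by van Lent, Golak and Grigoriev~\cite{LGG}. In their continuous concentric envy-free pricing problem, customer $i$ values a seat at distance $t$ at $v_i-\theta_it$, there are no capacities, and both $v_1>\dots>v_n$ and $\theta_1>\dots>\theta_n$. This is our problem for uniform distributions in which the value strictly increases with the CPUT. They give an approximation scheme with $O(n^3\epsilon^{-3}\log^3(n/\epsilon))$ operations and leave the complexity of the exact problem open. Theorem~\ref{thm:hard} shows that it is NP-hard. Theorem~\ref{thm:fptas} saves a factor $n^2$ and allows arbitrary probabilities and correlation. They also observe that the problem is a linear program once the set of buyers is fixed, and they give a four-customer instance with the phenomenon behind our Example~\ref{ex:three}.

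\paragraph{Screening with Time.}
Yang~\cite{Yang} studies screening with costly instruments in general. As noted in~\cite{LSW}, his result implies that a posted price is optimal when the value and the CPUT are negatively correlated. Our hard instances lie at the opposite extreme. Deng, Mao, Sivan and Wang~\cite{DMSW} compute optimal price curves for an impatient buyer in a different model, where the value is the only private parameter.

\paragraph{Algorithmic Revenue Maximization.}
Envy-free pricing for general unit-demand buyers is APX-hard~\cite{GHKKKM}. For a finite set of totally ordered items, Chawla, Rezvan, Teng and Tzamos~\cite{CRTT} give a polynomial-time approximation scheme. We borrow several standard ideas. The reduction to adjacent incentive constraints is classical in screening~\cite{MR}, and geometric rounding of prices is common in algorithmic pricing, see e.g.~\cite{HK,LGG}. Our reduction builds the square of a signed sum out of pairwise interactions, which is also the reason why minimizing half-products is hard~\cite{BB}.

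\section{Preliminaries}
A seller has an unlimited supply of identical items. A unit-demand buyer has a type $(\theta,v)$ drawn from a known distribution $F$. We assume $\theta,v>0$; zero CPUTs are discussed in Remark~\ref{rem:zero}. A \emph{pricing scheme} is a non-increasing, right-continuous function $p:[0,\infty)\to[0,\infty)$. Following~\cite{LSW}, we call
\[
\ell_p(\theta)=\min_{t\ge0}\{p(t)+\theta t\}
\]
its \emph{separation function} and write $t^*(\theta)$ for the smallest minimizer. The buyer purchases if and only if $\ell_p(\theta)\le v$, and then pays $p(t^*(\theta))$. We write $\OPT(F)$, or just $\OPT$, for the supremum of the expected payment over all schemes.

Adding the optimality conditions of two CPUTs shows that $t^*$ is non-increasing. Hence the price $p(t^*(\theta))$ is non-decreasing in $\theta$. The function $\ell_p$ is non-decreasing, and $\ell_p(\gamma\theta)\le\gamma\ell_p(\theta)$ for $\gamma\ge1$.

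A discrete distribution consists of types $(\theta_i,v_i)$ with probabilities $f_i$, for $i\in[n]$. It is convenient to measure costs in units of time, so we put
\[
x_i=1/\theta_i,\qquad y_i=v_i/\theta_i,
\]
and order the types so that $x_1\le\dots\le x_n$. An \emph{option} $o=(p,t)$ consists of a non-negative price and a non-negative time. Its cost to type $i$ is $c_i(o)=px_i+t$, and it is \emph{affordable} for $i$ if $c_i(o)\le y_i$.

A \emph{menu} is a finite set of options. It defines a scheme: at time $t$, charge the lowest price among the options with time at most $t$, or a prohibitive price if there is none. Under this scheme a buyer who purchases takes an option of least cost, and breaks ties in favor of less time.

Running times count arithmetic operations, comparisons and evaluations of $\lfloor\log_2(\cdot)\rfloor$. On rational inputs, all numbers in our algorithms have polynomial bit length.

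\section{Characterizations of Pricing Schemes}
We first describe schemes by conditions on consecutive buyers. For options $o=(p,t)$ and $o'=(p',t')$, write
\[
o\to_i o'\quad\text{if}\quad p'\le p\ \text{ and }\ c_i(o)\le c_i(o').
\]
A \emph{chain} is a sequence of types $i_1<\dots<i_k$ with options $o_a=(p_a,t_a)$, such that $o_a$ is affordable for $i_a$ for all $a$, and $o_a\to_{i_a}o_{a+1}$ for all $a<k$. Its \emph{value} is $\sum_af_{i_a}p_a$.

\begin{lemma}\label{lem:chain}
Under any scheme, the types that purchase and the options they choose form a chain whose value is the revenue. Conversely, the menu made of the options of a chain earns at least the value of the chain.
\end{lemma}
\begin{proof}
The first claim holds because payments are monotone in $\theta$ and each buyer minimizes her cost. For the second, fix $a$. For every $b\ge a$ we have
\[
t_{b+1}-t_b\ge(p_b-p_{b+1})x_{i_b}\ge(p_b-p_{b+1})x_{i_a}.
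\]
Summing gives $c_{i_a}(o_b)\ge c_{i_a}(o_a)$ for all $b>a$. An option with price below $p_a$ comes later in the chain, so it costs type $i_a$ at least as much as $o_a$ and takes strictly more time. She does not choose it. Since $o_a$ is affordable, she purchases and pays at least $p_a$. The types outside the chain pay non-negative amounts.
\end{proof}

When discussing one chain, we often rename its types $1,\dots,k$ and put $x_0=0$. The times can then be eliminated.

\begin{lemma}\label{lem:tight}
Given types $1,\dots,k$ and prices $p_1\ge\dots\ge p_k\ge0$, define
\begin{equation}\label{eq:h}
T_a=\sum_{b<a}(p_b-p_{b+1})x_b,\qquad h_a=p_ax_a+T_a=\sum_{b\le a}p_b(x_b-x_{b-1}).
\end{equation}
There is a chain with these types and prices if and only if $h_a\le y_a$ for all $a$. In that case the times $T_a$ give one.
\end{lemma}
\begin{proof}
The two expressions for $h_a$ agree by summation by parts. The conditions $t_1\ge0$ and $t_{a+1}-t_a\ge(p_a-p_{a+1})x_a$ force $t_a\ge T_a$, and the times $T_a$ satisfy them. With these times, affordability reads $h_a\le y_a$.
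\end{proof}

We call a chain with the times $T_a$ \emph{tight}. By the two lemmas, $\OPT$ is the maximum, over all sets of types, of a bounded linear program in the prices. In particular, some tight chain attains it.

An option $(p,t)$ corresponds to the line $v=p+t\theta$ in the type space. The dynamic program of~\cite{LSW} rests on the claim that, in some optimal separation function, every non-horizontal segment passes through two types. This claim is false.

\begin{example}\label{ex:three}
Take the types $(\theta,v)=(3,4),(2,5),(1,3)$, each with probability $1/3$. If at most two of them purchase, the payments sum to at most $9$. If all purchase, Lemma~\ref{lem:tight} gives $p_2\le p_1\le4$ and $2p_1+p_2+3p_3\le18$. Therefore
\[
3(p_1+p_2+p_3)\le18+p_1+2p_2\le30,
\]
with equality only for the prices $(4,4,2)$. The menu $\{(4,0),(2,1)\}$ collects these prices. In any optimal scheme the third type waits at most $1$, because she purchases, and at least $1$, because the second type does not imitate her. So every optimal scheme uses the line $v=2+\theta$, which passes through only one type.
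\end{example}

The argument in~\cite{LSW} rotates such a line clockwise around its type. In the example, this makes the cheap option strictly better for the second type, whose payment then falls from $4$ to about $2$.

The next lemma says that the optimal revenue is stable under small relative changes of the types. It holds for arbitrary distributions.

\begin{lemma}\label{lem:stable}
Suppose that $(\theta,v)\sim F$ and $(\theta',v')\sim F'$ can be coupled so that $\theta\le\theta'\le\gamma\theta$ and $v\le v'\le\gamma v$. If $p$ earns $R$ on $F$, then $t\mapsto p(\gamma t)/\gamma$ earns at least $R/\gamma$ on $F'$. Moreover,
\[
\OPT(F)/\gamma\le\OPT(F')\le\gamma^2\,\OPT(F).
\]
\end{lemma}
\begin{proof}
Let $p$ be any scheme and let $t^*$ refer to $p$. Under $p(\gamma t)/\gamma$, a buyer with CPUT $\theta'$ has total cost $\ell_p(\theta')/\gamma\le\ell_p(\theta)$, and her price is $p(t^*(\theta'))/\gamma\ge p(t^*(\theta))/\gamma$. Thus $(\theta',v')$ purchases whenever $(\theta,v)$ purchases under $p$. This proves the first claim and the lower bound.

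Under $p(\gamma t)/\gamma^2$, a buyer with CPUT $\theta$ has total cost $\ell_p(\gamma\theta)/\gamma^2\le\ell_p(\theta')/\gamma$, and her price is $p(t^*(\gamma\theta))/\gamma^2\ge p(t^*(\theta'))/\gamma^2$. Since $v'/\gamma\le v$, the type $(\theta,v)$ purchases whenever $(\theta',v')$ purchases under $p$. This proves the upper bound.
\end{proof}

The last lemma of this section spreads the waiting times apart. Later it will keep rounding errors from piling up along a long chain.

\begin{lemma}\label{lem:geo}
For every discrete distribution and every $\gamma>1$, there is a tight chain of value at least $\OPT/\gamma$ in which every positive time is an integer power of $\gamma$.
\end{lemma}
\begin{proof}
Take an optimal tight chain. Put $p_{k+1}=0$ and $\mu_b=(p_b-p_{b+1})x_b\ge0$. Then
\[
p_a=\sum_{b\ge a}\frac{\mu_b}{x_b},\qquad T_a=\sum_{b<a}\mu_b,\qquad h_a=\sum_b\mu_b\min\Big\{1,\frac{x_a}{x_b}\Big\},
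\]
and the value is $\sum_b\mu_b(f_1+\dots+f_b)/x_b$. Conversely, every non-negative vector $\mu'$ defines non-increasing prices for which the same formulas hold.

Let $S=\sum_b\mu_b$. For $s\in(0,S]$, let $b(s)$ be the least $b$ with $\mu_1+\dots+\mu_b\ge s$, and define
\[
\varphi_a(s)=\min\Big\{1,\frac{x_a}{x_{b(s)}}\Big\},\qquad \rho(s)=\frac{f_1+\dots+f_{b(s)}}{x_{b(s)}}.
\]
Set both functions to zero for $s>S$. Then $\varphi_a$ is non-increasing, $h_a=\int_0^\infty\varphi_a$, and $\OPT=\int_0^\infty\rho$.

The function $\rho$ takes finitely many values. For every $j\in\mathbb Z$, choose a point $s_j$ that maximizes $\rho$ on $(\gamma^j,\gamma^{j+1}]$. Starting from $\mu'=0$, add $\gamma^j-\gamma^{j-1}$ to $\mu'_{b(s_j)}$ for every $j$ with $s_j\le S$. Since $s_j>\gamma^j$,
\[
h'_a=\sum_j(\gamma^j-\gamma^{j-1})\varphi_a(s_j)\le\sum_j\int_{\gamma^{j-1}}^{\gamma^j}\varphi_a=h_a\le y_a.
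\]
So $\mu'$ defines a tight chain. Its value is
\[
\sum_j(\gamma^j-\gamma^{j-1})\rho(s_j)\ge\frac1\gamma\sum_j\int_{\gamma^j}^{\gamma^{j+1}}\rho=\frac{\OPT}{\gamma}.
\]
Finally, $T'_a=\sum_{j:\,s_j\le T_a}(\gamma^j-\gamma^{j-1})$. As $s_j$ increases with $j$, this sum is empty or telescopes to a power of $\gamma$.
\end{proof}

\section{The Optimal Pricing Scheme}
In this section we show that the optimum is hard to compute. The instance is a row of gadgets. In each gadget the seller may cut the price in order to win one more buyer. Such a cut lets her raise the price in the next gadget, which forces her to lower it in the one after, and so on. We tune the numbers so that all linear effects of the cuts cancel. What remains is the square of a signed sum.

\begin{theorem}\label{thm:hard}
Given a discrete distribution and a number $R$, all rational and written in binary, it is NP-complete to decide whether $\OPT\ge R$. This holds even for uniform distributions with $\theta_1>\dots>\theta_n$ and $v_1>\dots>v_n$. Unless $\mathrm P=\mathrm{NP}$, no algorithm finds a menu of revenue at least $(1-\epsilon)\OPT$ for these distributions in time polynomial in the input length and $\log(1/\epsilon)$.
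\end{theorem}
\begin{proof}
The problem is in NP, since one can guess the set of buyers and solve the linear program of Lemma~\ref{lem:tight}.

We reduce from \textsc{Partition}, which asks whether given positive integers have a signed sum equal to zero and is NP-complete~\cite{Karp}. Append as many zeros as there are integers, and call the resulting list $d_1,\dots,d_m$. Put $A=1+\sum_jd_j$ and $s_j=1+d_j/A\in[1,2]$. A sum $\sum_{j=1}^m\pm s_j$ vanishes exactly when half of its signs are positive and $\sum_j\pm d_j=0$. Thanks to the zeros, this is possible if and only if the original answer is yes. Every non-zero signed sum has absolute value at least $1/A$.

\paragraph{The instance.}
We first build a multiset of buyers and work with their total payment. Let $s_0=1$ and $K=3200(m+1)^4$. For $j=m,m-1,\dots,0$, define an integer $w_j$ and rationals $\kappa_j,r_j$ by
\begin{equation}\label{eq:w}
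\big(2w_j+\tfrac12\big)s_j=\kappa_j+2\sum_{k>j}\kappa_k,\qquad r_j=2s_j\kappa_j,
\end{equation}
where $w_j$ is the largest integer for which $r_j\le K-50mj$. Raising $w_j$ by one raises $r_j$ by $4s_j^2\le16$, so $r_j>K-50mj-16$. It follows that
\begin{equation}\label{eq:bounds}
\frac K2\le r_j\le K,\qquad r_{j-1}-r_j\ge34m,\qquad \frac K8\le\kappa_j\le\frac K2,\qquad \frac K{64}\le w_j\le\frac{(m+1)K}2.
\end{equation}

Gadget $j\in\{0,\dots,m\}$ occupies the interval $(X_{j-1},X_j]$, where $X_{-1}=0$ and $X_j=X_{j-1}+2/s_j$. Let $G$ be the continuous function with $G(0)=0$ and slope $r_j$ on gadget $j$. A buyer \emph{at position $x$ with offset $\omega$} has $\theta=1/x$ and $v=(G(x)+\omega)/x$, so that $y=G(x)+\omega$. For $j\ge1$, gadget $j$ contains
\begin{itemize}
\item a group of $w_j$ buyers at its midpoint, with offset $s_j$;
\item a group of $w_j$ buyers at its right end, with offset $4m$;
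\item one \emph{optional} buyer at its midpoint, with offset $-s_j$.
\end{itemize}
Gadget $0$ contains only the two groups, both with offset $0$. The groups contain $N=\sum_j2w_j\le(m+1)^2K$ buyers. So there are $n=N+m=O(m^6)$ buyers in all, and the construction takes polynomial time. Define
\[
R^*=\sum_{j=0}^m2w_jr_j+\frac12\sum_{j=1}^mr_j.
\]

\paragraph{Values are monotone.}
Both groups of gadget $0$ have value $r_0$. Let $x<x'$ be consecutive positions with $x'$ in gadget $j\ge1$. Then $1/2\le x'-x\le1$ and $2\le X_{j-1}\le x\le X_{j-1}+1$, so
\[
\frac{G(x)}x-\frac{G(x')}{x'}=\frac{x'-x}{x'}\Big(\frac{G(x)}x-r_j\Big)\ge\frac1{2x'}\cdot34m\cdot\frac{X_{j-1}}x>\frac{11m}{x'}.
\]
The offsets change this difference by at most $4m/x+4m/x'\le10m/x'$. Hence every value at $x'$ is below every value at $x$. In particular, all values are at most $K$.

\paragraph{One scheme for each choice of signs.}
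Let $\zeta_0=0$ and choose $\zeta_j\in\{s_j,-s_j\}$ for $j\ge1$. Put $\beta_j=1$ if $\zeta_j<0$, and $\beta_j=0$ otherwise. Define
\[
e^*_{-1}=0,\qquad e^*_j=2\zeta_j-e^*_{j-1},\qquad \pi^*_j=s_j(\zeta_j-e^*_{j-1}).
\]
Then $e^*_0=\pi^*_0=0$, $|e^*_j|\le4j$ and $|\pi^*_j|\le8m$. Charge $r_j+\pi^*_j$ to both groups of gadget $j$, and also to its optional buyer if $\beta_j=1$. By~\eqref{eq:bounds}, these prices are positive and decrease with $j$. By induction on $j$, the quantity $h$ of~\eqref{eq:h} equals $G+\zeta_j$ at the midpoint of gadget $j$ and $G+e^*_j$ at its right end. So Lemma~\ref{lem:tight} gives a chain, with total payment
\[
R(\zeta)=\sum_{j=0}^m(2w_j+\beta_j)(r_j+\pi^*_j).
\]

For any real numbers $\pi_0,\dots,\pi_m$, Equation~\eqref{eq:w} gives
\begin{equation}\label{eq:linear}
\sum_{j=0}^m\big(2w_j+\tfrac12\big)\pi_j=\sum_{j=0}^m\kappa_jz_j,\qquad\text{where}\quad z_j=\frac{\pi_j}{s_j}+2\sum_{k<j}\frac{\pi_k}{s_k}.
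\end{equation}
For $\pi=\pi^*$ we have $z_j=\zeta_j$. Since $\beta_j=\frac12-\frac{\zeta_j}{2s_j}$ for $j\ge1$, we get
\[
R(\zeta)=R^*+\sum_j\kappa_j\zeta_j-\sum_j\frac{r_j}{2s_j}\zeta_j-\frac12\sum_j\zeta_j\frac{\pi^*_j}{s_j}.
\]
The first two sums cancel. The last one telescopes, because $\zeta_j=(e^*_j+e^*_{j-1})/2$ and $\pi^*_j/s_j=(e^*_j-e^*_{j-1})/2$. Thus
\begin{equation}\label{eq:square}
R(\zeta)=R^*-\frac{(e^*_m)^2}8=R^*-\frac12\Big(\sum_{j=1}^m(-1)^j\zeta_j\Big)^2.
\end{equation}

\paragraph{Schemes that lose a group.}
The buyers in a group act alike. If some group does not purchase, the total payment is at most $K(N+m-K/64)$. On the other hand, $R^*\ge N(K-50m^2-16)$. So the total payment falls short of $R^*$ by at least
\[
K\Big(\frac K{64}-m-(m+1)^2(50m^2+16)\Big)\ge1.
\]

\paragraph{Schemes that keep every group.}
Now take any scheme under which all groups purchase. For $j\ge1$, let $\zeta_j=-s_j$ if the optional buyer of gadget $j$ purchases, and $\zeta_j=s_j$ otherwise. We claim that the total payment is at most $R(\zeta)$.

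Let $r_j+\pi'_j$ and $r_j+\pi''_j$ be the prices paid at the midpoint and at the right end of gadget $j$. Then $\pi'_j\ge\pi''_j$. Put $\pi_j=(\pi'_j+\pi''_j)/2$ and define $z_j$ by~\eqref{eq:linear}. At the midpoint of gadget $j$ we have $h-G=z_j+(\pi'_j-\pi_j)/s_j$, and Lemma~\ref{lem:tight} says that this is at most $\zeta_j$. With $\sigma_j=\zeta_j-z_j$, we obtain
\[
0\le\pi'_j-\pi_j\le s_j\sigma_j.
\]
In particular $\sigma_j\ge0$. Let $\sigma=\sum_j\sigma_j$. Inverting the definition of $z$ gives
\[
\pi_j=s_j\Big(z_j+2\sum_{k<j}(-1)^{j-k}z_k\Big),
\]
and the same formula expresses $\pi^*$ in terms of $\zeta$. Hence $|\pi_j-\pi^*_j|\le4\sigma$. By~\eqref{eq:linear}, the total payment minus $R(\zeta)$ equals
\begin{align*}
&\sum_j(2w_j+\beta_j)(\pi_j-\pi^*_j)+\sum_j\beta_j(\pi'_j-\pi_j)\\
&\qquad=-\sum_j\kappa_j\sigma_j+\sum_j\big(\beta_j-\tfrac12\big)(\pi_j-\pi^*_j)+\sum_j\beta_j(\pi'_j-\pi_j)\\
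&\qquad\le\Big(-\frac K8+2(m+1)+2\Big)\sigma\le0.
\end{align*}
This proves the claim. By~\eqref{eq:square}, the best total payment is $R^*$ for a yes-instance and at most $R^*-1/(2A^2)$ for a no-instance.

\paragraph{Making the types distinct.}
Since values are monotone, we can list the $n$ buyers so that both $\theta$ and $v$ are non-increasing. Let $\eta=1/(20A^2nK)$, and multiply both coordinates of the $i$-th buyer by $1+\eta(n-i)/n$. Both coordinates now strictly decrease. Give each type probability $1/n$.

Before this change the total payment was at most $nK$. By Lemma~\ref{lem:stable} with $\gamma=1+\eta$, the best total payment changes by at most $3\eta nK<1/(4A^2)$. So the answer is yes if and only if $\OPT\ge R$, where $R=(R^*-1/(4A^2))/n$.

For the last statement, take $\epsilon=\eta$, so that $\log(1/\epsilon)$ is polynomial in the input length. On a yes-instance, a menu of revenue at least $(1-\eta)\OPT$ has total payment at least $\frac{1-\eta}{1+\eta}R^*\ge R^*-2\eta nK>nR$. Evaluating its revenue therefore decides \textsc{Partition}.
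\end{proof}

\section{The Near-Optimal Pricing Scheme}
We now turn to algorithms. We give each type a small window of candidate options, show that some chain inside these windows is nearly optimal, and find the best such chain by dynamic programming. Afterwards we treat fixed lists of options and continuous distributions.

Given $\epsilon\in(0,1)$, let $\alpha$ be the largest power of two with $\alpha\le\epsilon/17$. Put $\delta=\alpha^2$ and $\lambda=\alpha^3/n$. For $\xi\in\{\alpha,\delta\}$, consider the grid
\[
\Gamma_\xi=\{j2^e\mid j,e\in\mathbb Z,\ 1/\xi\le j<2/\xi\}.
\]
Consecutive grid points $q'<q$ satisfy $q\le(1+\xi)q'$ and $q-q'\ge\xi q/2$. The \emph{window} of type $i$ is the set of options
\[
C_i=\big(\Gamma_\alpha\cap[\lambda v_i,v_i]\big)\times\big(\Gamma_\delta\cap[\lambda y_i,y_i]\big).
\]
A chain is \emph{local} if $o_a\in C_{i_a}$ for all $a$ and, for all $a<k$,
\[
o_{a+1}\in C_{i_a}\qquad\text{or}\qquad t_{a+1}\ge c_{i_a}(o_a).
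\]
In the second case, the wait alone keeps type $i_a$ away from the next option.

\begin{lemma}\label{lem:local}
Some local chain has value at least $(1-\epsilon)\OPT$.
\end{lemma}
\begin{proof}
Take the chain of Lemma~\ref{lem:geo} with $\gamma=1+\alpha$. Delete the types at its end that pay zero, and divide all prices and times by $1+14\alpha$. The result is a tight chain with prices $p_a>0$ and $(1+14\alpha)h_a\le y_a$. The ratio of any two of its positive times is a power of $1+\alpha$. Note that $h_a$ is non-decreasing in $a$.

\paragraph{Rounding the prices.}
Round $p_a$ down to $q_a\in\Gamma_\alpha$, and let $\tau_a=\sum_{b<a}(q_b-q_{b+1})x_b$. The last expression in~\eqref{eq:h} is monotone in the prices, so
\begin{equation}\label{eq:tau}
q_ax_a+\tau_a\le h_a.
\end{equation}
Let $B=\{b<k\mid q_b>q_{b+1}\}$ and $E_a=\sum_{b\in B,\,b<a}h_b$. We claim that
\begin{equation}\label{eq:E}
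E_a\le4h_a/\alpha.
\end{equation}
Write $h_b=T_b+p_bx_b$. Every $b\in B$ has $T_b<T_{b+1}$. So the times $T_b$ with $b\in B$ and $b<a$ are distinct and smaller than $T_a$, and their sum is at most $T_a\sum_{j\ge1}(1+\alpha)^{-j}\le h_a/\alpha$. Every $b\in B$ also has $p_b\le(1+\alpha)q_b\le(3/\alpha)(q_b-q_{b+1})$. So the terms $p_bx_b$ sum to at most $3\tau_a/\alpha\le3h_a/\alpha$. This proves~\eqref{eq:E}.

\paragraph{Rounding the times.}
Let $\tilde t_a=\tau_a+\alpha h_a+3\delta E_a$, and round it up to $t_a\in\Gamma_\delta$. By~\eqref{eq:tau} and~\eqref{eq:E}, we have $\tilde t_a\le\tau_a+13\alpha h_a\le2h_a$. Hence $t_a\le\tilde t_a+2\delta h_a$, and
\[
q_ax_a+t_a\le(1+13\alpha+2\alpha^2)h_a\le y_a.
\]
So the option $o_a=(q_a,t_a)$ is affordable for type $a$. The times $\tilde t_a$ are non-decreasing, and so are the times $t_a$. For $b\in B$ we have
\[
t_{b+1}\ge\tilde t_{b+1}\ge\tilde t_b+(q_b-q_{b+1})x_b+3\delta h_b\ge t_b+(q_b-q_{b+1})x_b+\delta h_b.
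\]
Summing these inequalities gives
\begin{equation}\label{eq:slack}
t_{a'}\ge t_a+(q_a-q_{a'})x_a+\delta h_a\qquad\text{whenever } a<a' \text{ and } q_{a'}<q_a.
\end{equation}
Thus $o_a\to_ao_{a'}$ for all $a<a'$, and every subsequence is a chain.

\paragraph{Locality.}
Keep only the types with $q_a\ge\alpha v_a/n$. The posted price $v_a$ earns at least $f_av_a$, so each deleted type contributed at most $\alpha\OPT/n$. The remaining value is at least
\[
\frac{\OPT}{(1+\alpha)^2(1+14\alpha)}-\alpha\OPT\ge(1-17\alpha)\OPT\ge(1-\epsilon)\OPT.
\]
A kept type has $h_a\ge q_ax_a\ge\alpha y_a/n$ and $t_a\ge\alpha h_a\ge\lambda y_a$. Together with affordability, this gives $o_a\in C_a$.

Let $a<a'$ be kept types with $o_{a'}\notin C_a$. We have $q_{a'}\le q_a\le v_a$ and $t_{a'}\ge t_a\ge\lambda y_a$, so either $t_{a'}>y_a$ or $q_{a'}<\lambda v_a$. In the first case $t_{a'}\ge c_a(o_a)$ by affordability. In the second case $q_{a'}<q_a$ and $q_{a'}x_a<\lambda y_a\le\delta h_a$, so~\eqref{eq:slack} gives $t_{a'}\ge t_a+q_ax_a=c_a(o_a)$. The chain is therefore local.
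\end{proof}

\begin{theorem}\label{thm:fptas}
Given any distribution on $n$ types and any $\epsilon\in(0,1)$, a menu of revenue at least $(1-\epsilon)\OPT$ can be found deterministically with $O(n\epsilon^{-3}\log^3(n/\epsilon))$ operations.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:chain} and~\ref{lem:local}, it suffices to find a local chain of maximum value. For an option $o=(p,t)\in C_i$ that is affordable for $i$, let $V(i,o)$ be the largest value of a local chain that ends with type $i$ and option $o$. Then
\begin{equation}\label{eq:dp}
V(i,o)=f_ip+\max\{\mathrm{near}(i,o),\ \mathrm{far}(i,o)\},
\end{equation}
where
\begin{align*}
\mathrm{near}(i,o)&=\max\{V(j,\hat o)\mid j<i,\ o\in C_j,\ \hat o\to_jo\},\\
\mathrm{far}(i,o)&=\max\{V(j,\hat o)\mid j<i,\ \hat p\ge p,\ c_j(\hat o)\le t\}.
\end{align*}
Here $\hat o=(\hat p,\hat t)$ ranges over the options in $C_j$ that are affordable for $j$, and an empty maximum is zero. The recursion is correct because its two terms are the two cases in the definition of a local chain, and the conditions in $\mathrm{far}$ imply $\hat o\to_jo$.

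Let $D=\log_2(n/\alpha)$. A window has $O(D/\alpha)$ prices and $O(D/\alpha^2)$ times, and so at most $M=O(D^2/\alpha^3)$ options. We process the types in order and spend $O(MD)$ operations on each.

\paragraph{The term $\mathrm{near}$.}
We store its current value for every option in a balanced search tree with at most $nM$ keys. After computing $V(i,\cdot)$, we must update the entry of each $o\in C_i$ with the largest $V(i,\hat o)$ such that $\hat p\ge p$ and $c_i(\hat o)\le c_i(o)$. Sort $C_i$ by $c_i$ and scan it, keeping the values seen so far in a range-maximum tree ordered by price. Options of equal cost are all inserted before any of them is queried. This takes $O(M\log M)$ operations, and the accesses to the search tree take $O(MD)$.

\paragraph{The term $\mathrm{far}$.}
Rank the prices that occur in some window in decreasing order, and the times in increasing order. This is done once, with $O(nMD)$ operations. We store $V(j,\hat o)$ at the point whose coordinates are the rank of $\hat p$ and the rank of the first time that is at least $c_j(\hat o)$. If there is no such time, the value is never needed. Then $\mathrm{far}(i,o)$ is the maximum over the stored points that are coordinatewise at most the ranks of $o$. Since $\hat t\le c_j(\hat o)\le y_j$, all queries and insertions of one type lie in a rectangle $I\times J$ of consecutive ranks, with $|I|=O(D/\alpha)$ and $|J|=O(D/\alpha^2)$.

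We use a two-dimensional Fenwick tree~\cite{Fenwick} and handle each rectangle as one batch. For a rank $k$, let $k^-$ be $k$ with its lowest non-zero bit cleared, and call $(k^-,k]$ the \emph{range} of $k$. Any two ranges are nested or disjoint, and the prefix $[1,k]$ is the union of the ranges of $k,k^-,(k^-)^-,\dots$. The entry $(k,l)$ holds the largest value stored in the product of the ranges of $k$ and $l$. Only non-empty entries are kept, in a balanced search tree, so an access costs $O(D)$.

Only $|I|+O(D)$ ranks are reached from $I$ by iterating $k\mapsto k^-$, since those outside $I$ also occur when the iteration starts at $\min I-1$. Only $|I|+O(D)$ ranges meet $I$, since those of ranks outside $I$ contain $\max I$. The same holds for $J$. To answer all queries of a type, we pass maxima from $k^-$ to $k$ in a temporary table, first in one coordinate and then in the other. To perform all of its insertions, we pass the new values from each range to the smallest range that strictly contains it, again one coordinate at a time. Each batch touches $O((|I|+D)(|J|+D))=O(M)$ entries and costs $O(MD)$.

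The total is $O(nMD)=O(n\epsilon^{-3}\log^3(n/\epsilon))$, which also covers sorting the types. Storing a maximizer with every maximum lets us trace the chain back.
\end{proof}

\begin{remark}\label{rem:zero}
Theorem~\ref{thm:fptas} extends to types with $\theta=0$, who always wait for the lowest price (we then require that it is attained). If all CPUTs are zero, a posted price is optimal. Otherwise let $\theta_{\min}$ be the least positive CPUT, let $v_{\min}$ and $v_{\max}$ be the extreme values, and replace the CPUT $0$ by $\theta_0=\epsilon\theta_{\min}v_{\min}/v_{\max}$.

Keep the payments of any scheme for the original instance. A modified type with value $v$ and payment $p_0\le v$ has $h\le v_{\max}/\theta_{\min}+p_0/\theta_0\le(1+\epsilon)v/\theta_0$. Dividing all prices by $1+\epsilon$ shows that the optimum falls by at most this factor. Conversely, from a menu for the modified instance, delete the options that are cheaper than the one preferred at $\theta_0$. Then no payment falls when $\theta_0$ is reset to $0$. It remains to halve $\epsilon$.
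\end{remark}

When the options are restricted in advance, the same recursion is exact. This speeds up the search that is actually carried out in~\cite{LSW} by a factor of $n$.

\begin{theorem}\label{thm:list}
Given $n$ types with positive CPUTs and a list $C$ of $M\ge2$ options, the best menu contained in $C$ can be found with $O(n\log n+nM\log M)$ operations. In particular, $O(n^3\log n)$ operations suffice to find the best menu in which every line passes through two types or is horizontal and passes through one.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:chain}, we need a chain of maximum value with options in $C$. Use~\eqref{eq:dp} with $C_i=C$ for all $i$. The term $\mathrm{near}$ now covers every step of a chain, so $\mathrm{far}$ can be omitted, and each type costs $O(M\log M)$. The list in the second statement has $O(n^2)$ options.
\end{proof}

Finally we consider continuous distributions. The discretization in~\cite{LSW} needs an exact solution of the discrete problem, and its additive error depends on the probability of thin strips. Lemma~\ref{lem:stable} gives a multiplicative guarantee that needs neither, provided the support is bounded away from zero.

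\begin{theorem}\label{thm:cont}
Let $F$ be any distribution on $[\underline\theta,\overline\theta]\times[\underline v,\overline v]$ with $\underline\theta,\underline v>0$, and let $\epsilon\in(0,1/4)$. Let $F_\epsilon$ be obtained by rounding both coordinates down to powers of $1+\epsilon$. It has
\[
n=O\Big(\big(1+\epsilon^{-1}\log(\overline\theta/\underline\theta)\big)\big(1+\epsilon^{-1}\log(\overline v/\underline v)\big)\Big)
\]
types. Given $F_\epsilon$, a scheme that earns at least $(1-4\epsilon)\OPT(F)$ on $F$ can be found with $O(n\epsilon^{-3}\log^3(n/\epsilon))$ operations.
\end{theorem}
\begin{proof}
Let $\gamma=1+\epsilon$. Apply Theorem~\ref{thm:fptas} to $F_\epsilon$, and divide all prices and times by $\gamma$. By Lemma~\ref{lem:stable}, the revenue on $F$ is at least
\[
\frac{1-\epsilon}{\gamma}\,\OPT(F_\epsilon)\ge\frac{1-\epsilon}{\gamma^3}\,\OPT(F)\ge(1-4\epsilon)\OPT(F).\qedhere
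\]
\end{proof}

\section{Conclusion}
We have shown that the optimal pricing scheme for time-sensitive buyers is NP-hard to find, and that for $n$ types any fixed fraction below one of its revenue can be reached with a near-linear number of operations. Several questions remain. Our reduction needs numbers of high precision, so we do not know whether the problem is strongly NP-hard. We also do not know whether the factor $\epsilon^{-3}$ can be reduced. Finally, Lemma~\ref{lem:geo} relies on costs that are linear in time, and it would be interesting to find a substitute when the buyers' cost functions differ in shape.

\end{document}
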